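\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Posterior Covariance Certifies\\ the Likelihood-Informed Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beskos, Jasra, Law, Marzouk and Zhou proposed to read the likelihood-informed subspace of a Bayesian inverse problem off the posterior covariance, so that no derivatives are needed. We prove that second moments control the error of this reduction for every log-concave likelihood. Whiten the Gaussian prior and let $C$ be the posterior covariance. Let $\delta_1\ge\delta_2\ge\cdots$ be the eigenvalues of $I-C$, and let $D$ be their sum. Retaining the $m$ leading directions costs at most
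\[
\Big(\frac\pi2\,(1+D)\sum_{i>m}\frac{\delta_i}{1-\delta_i}\Big)^{1/2}
\]
in total variation. There is no further dependence on the dimension, the noise level or the smoothness of the likelihood, and the bound is optimal up to a universal factor. It follows from a sharp reverse Cram\'er--Rao inequality. We deduce that Metropolis--Hastings with covariance-informed proposals mixes from a warm start in $O((1+D)^2)$ steps. We also show that the posterior has relative entropy at most $2D$ from its moment-matched Gaussian, which is the slicing theorem with the dimension replaced by $D$.
\end{abstract}

\section{Introduction}

In a Bayesian inverse problem with a Gaussian prior, the data often change the prior appreciably in only a few directions. These directions form the likelihood-informed subspace (LIS) of \cite{cui14}, on which the dimension-independent likelihood-informed (DILI) samplers of \cite{cui16} are built. The error theory of this reduction is based on derivatives. If the prior is $N(0,I)$ and $\Phi$ is the negative log-likelihood, the error is bounded through the discarded eigenvalues of $\bbE[\nabla\Phi\nabla\Phi^\top]$; see \cite{zahm,cuitong}. That matrix may be unavailable. It also diverges when the likelihood becomes steep, even in directions that hardly affect the posterior.

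For use inside a multilevel sequential Monte Carlo sampler, Beskos, Jasra, Law, Marzouk and Zhou \cite{bjlmz} introduced a covariance-based subspace (cLIS). It is spanned by the leading eigenvectors of $I-C$, where $C$ is the posterior covariance. They left open what is lost by giving up gradients \cite[Remark 4.1]{bjlmz}. For linear Gaussian models the covariance and the Hessian select the same subspace \cite{spantini}. The covariance approach was recently developed further in \cite{polette}. The non-Gaussian error bounds there are expressed through importance weights, and the authors point out that second moments are insufficient in general.

We show that second moments suffice whenever the likelihood is log-concave. This class includes linear inverse problems with log-concave noise, Gaussian process classification, log-Gaussian Cox models and arbitrary convex constraints. Write $D=\tr(I-C)$ and $H=C^{-1}-I$. We obtain four results.
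\begin{enumerate}
\item A reverse Cram\'er--Rao inequality with optimal constant: $H$ dominates a self-normalized second moment of $\nabla\Phi$ (Theorem \ref{thm:rcr}).
\item A gradient-free certificate. Discarding the range of a projector $P_\perp$ costs at most $(\frac\pi2(1+D)\tr(P_\perp H))^{1/2}$ in total variation (Theorem \ref{thm:main}). The cLIS minimizes this bound, and the dependence on both factors is optimal.
\item The bound $2D$ on the relative entropy of the posterior from the Gaussian with the same mean and covariance (Theorem \ref{thm:gauss}).
\item A mixing time quadratic in $1+D$ for the mutation kernel of \cite{bjlmz}, with no regularity assumption on $\Phi$ (Theorem \ref{thm:mix}).
\end{enumerate}

The closest results known to us show that a strongly log-concave measure with nearly extremal variance almost splits off a Gaussian factor; see \cite{dpf,cf}, and the result of Eldan and Mikulincer included in \cite{dns}. They are stated in Wasserstein distances, which do not control acceptance probabilities. The third result extends the slicing theorem of Klartag and Lehec \cite{kl}, whose entropic form \cite{bm} bounds the same relative entropy by a multiple of the dimension.

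Our main tool is the moment map \cite{cek,klartag,fathi}. It has lately yielded the sharp thin-shell, Kannan--Lov\'asz--Simonovits (KLS) and logarithmic Brunn--Minkowski inequalities; see \cite{letwin} and the references in \cite{simple}. Lemmas \ref{lem:tensor} and \ref{lem:dense}, and their use with a splitting of the potential into convex pieces, follow what we understand to be the mechanism of the last of these proofs. We claim no novelty for them, but prove them in full because we need them without symmetry. That local Brunn--Minkowski inequalities of this kind give stability estimates for symmetric bodies was shown in \cite{km}. The new steps are to apply the mechanism to the non-Gaussian part of the score, to set aside the curvature of the prior so that $D$ replaces the dimension, and to lift a general likelihood to a sum of convex pieces.

Section \ref{sec:model} fixes the setting and Section \ref{sec:theory} contains the main theorems. Section \ref{sec:dili} treats the sampler, and Section \ref{sec:ex} establishes sharpness. The moment map estimates are proved in the appendix.

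\section{Model and Approach}\label{sec:model}

\subsection{Model}

We work on $\bbR^d$, with $d$ arbitrary, in coordinates where the prior is $\mu_0=N(0,I)$. The posterior is $\eta(du)\propto e^{-\Phi(u)}\mu_0(du)$. Our only assumption is the following.
\begin{itemize}
\item[(\textbf{A1})] The function $\Phi:\bbR^d\to(-\infty,\infty]$ is convex, and is finite on a nonempty open set.
\end{itemize}
Some such assumption is needed, since many measures far from $\mu_0$ have mean $0$ and covariance $I$.

Let $\bar u$ and $C$ be the mean and covariance of $\eta$. By the Brascamp--Lieb inequality, $\operatorname{Var}_\eta g\le\bbE_\eta|\nabla g|^2$, and so $0\prec C\preceq I$. Let $1>\delta_1\ge\dots\ge\delta_d\ge0$ be the eigenvalues of $I-C$, and put
\[
D=\tr(I-C),\qquad H=C^{-1}-I .
\]
We call $D$ the effective dimension. If $\Phi$ depends on $q$ linear functionals of $u$, then $D\le q$, whatever the discretization and the noise level. If $\Phi$ is quadratic, then $H$ is its Hessian. Throughout, $\|\cdot\|$ is the Frobenius norm and $\|\eta-\eta'\|_{\TV}=\sup_A|\eta(A)-\eta'(A)|$.

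\subsection{Subspaces and Proposals}

Let $\cS$ be a subspace with orthogonal projector $P$, and let $P_\perp=I-P$. The reduced posterior $\eta_\cS$ is the law of $Pu+P_\perp(\bar u+\xi)$, where $u\sim\eta$ and $\xi\sim\mu_0$ are independent. If $\bar u\in\cS$, which costs at most one extra dimension, this is the usual approximation of \cite{zahm}. Define
\[
R(\cS)=\tr(P_\perp H).
\]
Among subspaces of dimension $m$, this is minimized by the cLIS $\cS_m$, spanned by the $m$ leading eigenvectors of $I-C$. One has $R(\cS_m)=\sum_{i>m}\delta_i/(1-\delta_i)$.

For a symmetric matrix $0\preceq M\preceq I$, consider the operator-weighted proposal
\begin{equation}\label{eq:prop}
u'=\bar u+(I-M)^{1/2}(u-\bar u)+M^{1/2}\xi,\qquad \xi\sim\mu_0 .
\end{equation}
It is reversible for $N(\bar u,I)$. With $f=d\eta/dN(\bar u,I)\propto e^{-\Phi(u)-\ip{\bar u}{u}}$, it is accepted with probability $\min\{1,f(u')/f(u)\}$. The rejection rate at stationarity is therefore
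\begin{equation}\label{eq:rho}
\rho(M)=\tfrac12\,\bbE|f(u)-f(u')|,\qquad u\sim N(\bar u,I).
\end{equation}
For $M=P_\perp$, the density of $\eta_\cS$ relative to $N(\bar u,I)$ is $\bbE[f(u')\mid u]$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\|\eta-\eta_\cS\|_{\TV}\le\rho(P_\perp).
\end{equation}

\subsection{Piecewise Linear Potentials}\label{ssec:approx}

After a change on a null set, $\Phi$ is lower semicontinuous. It is then the increasing limit of $\Phi_k=\max_{i\le k}\ell_i$ for some affine functions $\ell_i$. The functions $(1+|\Phi_k|)e^{-\Phi_k}$ are dominated by a multiple of $e^{-\ell_1/2}+e^{-2\ell_1}$. Hence the corresponding posteriors $\eta_k$ converge to $\eta$ in total variation. Their moments converge, as do $\bbE_{\eta_k}\Phi_k$ and $\Cov_{\eta_k}(u,\Phi_k)$. If $\Phi$ is finite everywhere, then $\nabla\Phi_k\to\nabla\Phi$ almost everywhere, and integration by parts gives
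\begin{equation}\label{eq:ibp}
\bbE_\eta\nabla\Phi=-\bar u,\qquad \bbE_\eta\ip{\nabla\Phi(u)}{u-\bar u}=D .
\end{equation}

\section{Theoretical Results}\label{sec:theory}

For smooth $\Phi$, the Cram\'er--Rao inequality reads $H\preceq\bbE_\eta\nabla^2\Phi$. The next theorem goes in the opposite direction, and bounds derivatives by the covariance.

\begin{theorem}\label{thm:rcr}
Assume (A1), with $\Phi$ finite everywhere. Set
\[
a=C^{-1}\Cov_\eta(u,\Phi),\qquad
\beta(u)=1+\bbE_\eta\Phi-\Phi(u)+\ip{\nabla\Phi(u)}{u-\bar u}.
\]
Then $\beta\ge1$, $\bbE_\eta\beta=1+D$, and
\begin{equation}\label{eq:rcr}
\bbE_\eta\Big[\frac{(\nabla\Phi-a)(\nabla\Phi-a)^\top}{\beta}\Big]\preceq C^{-1}-I .
\end{equation}
\end{theorem}

\begin{proof}
Convexity gives $\bbE_\eta\Phi\ge\Phi(\bar u)\ge\Phi(u)+\ip{\nabla\Phi(u)}{\bar u-u}$, so $\beta\ge1$. The mean of $\beta$ follows from \eqref{eq:ibp}. By Section \ref{ssec:approx} and Fatou's lemma, it suffices to prove \eqref{eq:rcr} when $\Phi=\max_{i\le k}\ell_i$, where the $\ell_i$ are distinct affine functions with gradients $p_i$. On the cell $\Omega_i=\{\Phi=\ell_i\}$ we have, almost everywhere, $\nabla\Phi=p_i$ and $\beta=\beta_i:=1+\bbE_\eta\Phi-\ell_i(\bar u)\ge1$.

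\emph{Lifting.} For $\alpha>0$, let $\nu$ be the probability measure on points $z=(u,t)\in\bbR^{d+1}$ with potential
\[
V(u,t)=\tfrac12|u|^2+t+\sum_iV_i(u,t)+\mathrm{const},\qquad V_i=e^{(\ell_i(u)-t)/\alpha}.
\]
Put
\[
\Phi_\alpha=\alpha\log\sum_ie^{\ell_i/\alpha},\qquad
\sigma_i=e^{(\ell_i-\Phi_\alpha)/\alpha},\qquad
G=e^{(\Phi_\alpha(u)-t)/\alpha}.
\]
In the variables $(u,G)$, the measure $\nu$ is proportional to $e^{-\Phi_\alpha(u)}\mu_0(du)\,G^{\alpha-1}e^{-G}dG$. Thus $u$ has the posterior law for $\Phi_\alpha$, with associated quantities $\bar u_\alpha,C_\alpha,a_\alpha$, and $G$ is an independent Gamma$(\alpha)$ variable. Moreover
\begin{equation}\label{eq:gamma}
V_i=\sigma_i(u)G,\quad t=\Phi_\alpha(u)-\alpha\log G,\quad
\bbE G=\alpha,\quad \Cov(G,\log G)=1 .
\end{equation}
We have $\nabla^2V=Q+\sum_i\nabla^2V_i$ with $Q=\operatorname{diag}(I,0)$. Lemma \ref{lem:split} applies once $\varepsilon t^2/2$ is added to $V$. Letting $\varepsilon\to0$, dominated convergence shows that its conclusion \eqref{eq:split} holds for $\nu$.

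\emph{Choice of direction.} Let $\bar z$ and $\Sigma$ be the mean and covariance of $\nu$. Given $\theta\in\bbR^d$, we use \eqref{eq:split} with the vector
\[
\tilde\theta=\Sigma\,(C_\alpha^{-1}\theta,0)=(\theta,\ip{a_\alpha}{\theta}).
\]
It satisfies $\ip{\tilde\theta}{(\Sigma^{-1}-Q)\tilde\theta}=\ip{\theta}{(C_\alpha^{-1}-I)\theta}$. Since $\nabla V_i=\alpha^{-1}V_i\,(p_i,-1)$, the relations \eqref{eq:gamma} give
\begin{align*}
\bbE\big[\partial_{\tilde\theta}V_i-V_i\ip{\Sigma^{-1}\tilde\theta}{z-\bar z}\big]
&=\ip{p_i-a_\alpha}{\theta}\,\bbE\sigma_i-\alpha\,\bbE\big[\sigma_i\ip{C_\alpha^{-1}\theta}{u-\bar u_\alpha}\big],\\
\bbE\ip{\nabla V_i}{z-\bar z}
&=\bbE\big[\sigma_i\big(1+\bbE\Phi_\alpha-\Phi_\alpha+\ip{p_i}{u-\bar u_\alpha}\big)\big].
\end{align*}

\emph{Limit.} As $\alpha\to0$, we have $\Phi_\alpha\to\Phi$ uniformly and $\sigma_i\to\mathbf 1_{\Omega_i}$ almost everywhere. The two expressions above tend to $\eta(\Omega_i)\ip{p_i-a}{\theta}$ and $\eta(\Omega_i)\beta_i$. Take $c_i=\ip{p_i-a}{\theta}/\beta_i$ in \eqref{eq:split}. Both sums there converge to
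\[
X=\sum_i\eta(\Omega_i)\frac{\ip{p_i-a}{\theta}^2}{\beta_i}
=\bbE_\eta\frac{\ip{\nabla\Phi-a}{\theta}^2}{\beta}.
\]
Hence $X^2\le\ip{\theta}{H\theta}X$, which is \eqref{eq:rcr}.
\end{proof}

We can now prove the main result. It holds for every subspace, including one estimated from particles or inherited from a coarser level as in \cite{bjlmz}.

\begin{theorem}\label{thm:main}
Assume (A1). For every symmetric $0\preceq M\preceq I$,
\begin{equation}\label{eq:rej}
\rho(M)\le\sqrt{\tfrac\pi2\,(1+D)\tr(MH)} .
\end{equation}
For every subspace $\cS$ of dimension $m$,
\begin{equation}\label{eq:cert}
\frac1{13}\min\Big\{1,\sum_{i>m}\delta_i^2\Big\}\le\|\eta-\eta_\cS\|_{\TV}\le\sqrt{\tfrac\pi2\,(1+D)\,R(\cS)} .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:rho}, $\rho(M)$ is a continuous function of the centered posterior in total variation. So for \eqref{eq:rej} we may assume that $\Phi$ is piecewise linear.

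We use the Maurey--Pisier rotation \cite{pisier}. Let $\Theta=\arcsin(M^{1/2})$, so that $\Theta^2\preceq(\pi/2)^2M$. For independent $\zeta,\xi\sim\mu_0$, put
\[
u_s=\bar u+\cos(s\Theta)\zeta+\sin(s\Theta)\xi,\qquad \xi_s=-\sin(s\Theta)\zeta+\cos(s\Theta)\xi .
\]
Then $(u_0,u_1)$ has the law of $(u,u')$ in \eqref{eq:rho}, and $\dot u_s=\Theta\xi_s$. For each $s$, the vectors $u_s\sim N(\bar u,I)$ and $\xi_s\sim\mu_0$ are independent. By \eqref{eq:ibp}, $\nabla f=-(\nabla\Phi-\bbE_\eta\nabla\Phi)f$. Therefore
\begin{align*}
\rho(M)&\le\tfrac12\int_0^1\bbE|\ip{\Theta\nabla f(u_s)}{\xi_s}|\,ds
=\tfrac12\sqrt{\tfrac2\pi}\;\bbE_\eta|\Theta(\nabla\Phi-\bbE_\eta\nabla\Phi)|\\
&\le\sqrt{\tfrac\pi2}\;\bbE_\eta|M^{1/2}(\nabla\Phi-a)|
\le\sqrt{\tfrac\pi2}\,\Big(\bbE_\eta\beta\cdot\bbE_\eta\frac{|M^{1/2}(\nabla\Phi-a)|^2}{\beta}\Big)^{1/2}.
\end{align*}
Theorem \ref{thm:rcr} gives \eqref{eq:rej}. The upper bound in \eqref{eq:cert} then follows from \eqref{eq:jensen}.

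For the lower bound, let $N=P_\perp(I-C)P_\perp$ and $h=\|N\|$. Interlacing of eigenvalues gives $h^2\ge\sum_{i>m}\delta_i^2$, and we may assume $h>0$. The means of $q(u)=\ip{N(u-\bar u)}{u-\bar u}/h$ under $\eta_\cS$ and $\eta$ differ by $h$. Its variance is $2$ under $\eta_\cS$, and at most $\bbE_\eta|\nabla q|^2\le4$ under $\eta$. If $q_0$ is the midpoint of the two means, the Cauchy--Schwarz inequality gives
\[
h^2\le2\|\eta-\eta_\cS\|_{\TV}\int(q-q_0)^2\,d(\eta+\eta_\cS)\le(12+h^2)\|\eta-\eta_\cS\|_{\TV}.\qedhere
\]
\end{proof}

In particular, for bounded $D$, the cLIS error decays geometrically in $m$ whenever this is true for some choice of subspaces. The certificate also transfers to relative entropy, with an additional factor that we do not claim is optimal.

\begin{corollary}
Assume (A1), and let $\varepsilon\in(0,\frac14]$ satisfy $\frac\pi2(1+D)R(\cS)\le\varepsilon^2$. Then
\[
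\KL(\eta\,\|\,\eta_\cS)\le2(1+D)\,\varepsilon\,\big(6+\log(1/\varepsilon)\big).
\]
\end{corollary}

\begin{proof}
Translate so that $\bar u=0$, which preserves (A1). Normalize $\eta=e^{-\Phi}\mu_0$ and $\eta_\cS=e^{-\Phi_\cS}\mu_0$. By Pr\'ekopa's theorem $\Phi_\cS$ is convex. The measure $\eta_\cS$ is centered and has effective dimension at most $D$. The variable $\Phi_\cS$ has the same law under $\eta$ and $\eta_\cS$.

Average the inequality $\Phi(v)\ge\Phi_k(u)+\ip{\nabla\Phi_k(u)}{v-u}$ over $u\sim\eta_k$, use \eqref{eq:ibp}, and let $k\to\infty$. This gives $\bbE_\eta\Phi-\inf\Phi\le D$, and the same holds for $\Phi_\cS$. Under the log-concave law $\mathbf 1\{t\ge\Phi_\cS(u)\}e^{-t}dt\,\mu_0(du)$, the variable $t-\inf\Phi_\cS$ is thus nonnegative and log-concave, with mean at most $1+D$. The standard tail bound for such variables yields
\[
\eta(\Phi_\cS-\inf\Phi_\cS>s)\le e^{1-s/(1+D)} .
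\]
Let $r=\Phi_\cS-\Phi$. Theorem \ref{thm:main} says that $\bbE_\eta(1-e^{-r})_+\le\varepsilon$, so
\[
\eta(r>1)\le\bbE_\eta\min\{r_+,1\}\le2\varepsilon\le\tfrac12 .
\]
Also $\eta(\Phi>\inf\Phi+3D)\le\frac13$. Some point avoids both events, so $\inf\Phi_\cS\le\inf\Phi+3D+1$. It follows that $\eta(r>s)\le e^{4-s/(1+D)}$. Hence
\[
\KL(\eta\|\eta_\cS)=\bbE_\eta r\le2\varepsilon+\int_1^\infty\min\{2\varepsilon,e^{4-s/(1+D)}\}\,ds,
\]
which is at most the stated bound.
\end{proof}

The next result measures how far the whole posterior is from being Gaussian. The passage from third moments to slicing goes back to \cite{ek}. Here we use stochastic localization \cite{eldan}, together with a third-moment bound that vanishes in uninformed directions.

\begin{theorem}\label{thm:gauss}
Assume (A1). Then $\KL(\eta\,\|\,N(\bar u,C))\le2D$.
\end{theorem}

\begin{proof}
Relative entropy is jointly lower semicontinuous. Approximating by $\Phi_k$ and then by $\Phi_\alpha$, we may assume that $\Phi$ is smooth with $0\preceq\nabla^2\Phi\preceq\Lambda I$. For a law $\nu$ with differential entropy $h(\nu)$, let
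\[
\mathcal N(\nu)=\tfrac12\log\det(2\pi e\Cov\nu)-h(\nu).
\]
This is the least relative entropy of $\nu$ from a Gaussian, and is attained by matching moments.

Let $u\sim\eta$ and $Y_t=tu+B_t$, with $B$ an independent Brownian motion. Let $\eta_t$ be the law of $u$ given $Y_t$, with mean $\bar u_t$ and covariance $C_t$. The Hessian of its potential lies between $(1+t)I$ and $(1+t+\Lambda)I$. Consequently
\begin{equation}\label{eq:sandwich}
\frac{I}{1+t+\Lambda}\preceq C_t\preceq\frac I{1+t},\qquad
\mathcal N(\eta_t)\le\frac d2\log\Big(1+\frac\Lambda{1+t}\Big).
\end{equation}
The second bound follows by comparing $\eta_t$ with the Gaussian of covariance $I/(1+t)$ centered at its mode.

The filtering equation is $dC_t=\sum_kT_{t,k}\,d\widetilde B^k_t-C_t^2\,dt$. Here $\widetilde B$ is the innovation Brownian motion and $T_{t,k}=\bbE_{\eta_t}[(u-\bar u_t)_k(u-\bar u_t)(u-\bar u_t)^\top]$. Lemma \ref{lem:third}, with $Q=(1+t)I$, gives
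\[
\Xi_t:=\sum_k\|C_t^{-1/2}T_{t,k}C_t^{-1/2}\|^2\le8\tr\big(C_t-(1+t)C_t^2\big).
\]
All coefficients are bounded on bounded time intervals, so It\^o's formula gives
\begin{align*}
\tfrac d{dt}\bbE\log\det C_t&=-\bbE\tr C_t-\tfrac12\bbE\,\Xi_t,\\
\tfrac d{dt}\bbE\tr\big((1+t)C_t\big)&=\bbE\tr\big(C_t-(1+t)C_t^2\big).
\end{align*}
The second identity and \eqref{eq:sandwich} show that $\int_0^\infty\bbE\,\Xi_s\,ds\le8(d-\tr C)=8D$. The formula for the mutual information in a Gaussian channel \cite{gsv} reads $\bbE h(\eta_t)=h(\eta)-\frac12\int_0^t\bbE\tr C_s\,ds$. Combining it with the first identity,
\[
\mathcal N(\eta)=\bbE\,\mathcal N(\eta_t)+\frac14\int_0^t\bbE\,\Xi_s\,ds\le\bbE\,\mathcal N(\eta_t)+2D .
\]
Let $t\to\infty$ and use \eqref{eq:sandwich}.
\end{proof}

\section{Covariance-Informed Proposals}\label{sec:dili}

Let $\widehat C$ be a symmetric matrix with $C\preceq\widehat C\preceq\kappa C$. Let $K$ be the lazy Metropolis--Hastings kernel with proposal \eqref{eq:prop} and $M=b\widehat C$.

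If $P$ projects onto a cLIS, the choice $\widehat C=PCP+P_\perp$ gives the proposal of \cite[Section 4.3]{bjlmz}, with $b_m=b_\perp^2=b$ in the notation used there. Retaining the directions with $\delta_i>1/2$, of which there are at most $2D$, gives $\kappa=2$. We take $\bar u$ and $\widehat C$ as given, and do not study the number of particles needed to estimate them.

We use two known results.
\begin{itemize}
\item \emph{The KLS theorem} \cite{bkl}, in its isoperimetric form. There is a universal $c_0>0$ with the following property. If $\nu$ is a log-concave probability measure with covariance at most $I$, and $A_1,A_2,A_3$ is a measurable partition, then $\nu(A_3)\ge c_0\operatorname{dist}(A_1,A_2)\min\{\nu(A_1),\nu(A_2)\}$.
\item \emph{The $s$-conductance bound} \cite{ls}. Let $K$ be lazy and reversible for an atomless $\eta$, and let $0<s<\frac12$. Suppose that $\int_AK(u,A^c)\,\eta(du)\ge\phi\,(\eta(A)-s)$ whenever $\eta(A)\le\frac12$. If $\nu_0\le\omega\eta$, then $\|\nu_0K^n-\eta\|_{\TV}\le\omega s+\omega(1-\phi^2/2)^n$.
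\end{itemize}

\begin{theorem}\label{thm:mix}
Assume (A1). Let $\varepsilon\in(0,1)$, let the initial law satisfy $\nu_0\le\omega\eta$, and take $b=\varepsilon^2/(500\,\kappa\,\omega^2(1+D)^2)$. There is a universal constant $c$ such that $\|\nu_0K^n-\eta\|_{\TV}\le\varepsilon$ for all
\[
n\ge c\,\kappa\,(1+D)^2\,\frac{\omega^2}{\varepsilon^2}\log\frac{2\omega}\varepsilon .
\]
\end{theorem}

\begin{proof}
Set $s=\varepsilon/(2\omega)$. Since $\tr(MH)\le b\kappa\tr(CH)=b\kappa D$, the bound \eqref{eq:rej} gives $8\rho(M)\le s$. The rest adapts the conductance argument for the ball walk.

Write $q(u,\cdot)$ for the proposal law and $\Psi=-\log f$. The measure
\[
\lambda(du,dt)=\mathbf 1\{t\ge\Psi(u)\}\,e^{-t}\,dt\,N(\bar u,I)(du)
\]
is log-concave and has marginal $\eta$. A Metropolis step amounts to drawing $t$ given $u$ and accepting $u'$ when $\Psi(u')\le t$. The function $p(u,t)=q(u,\{\Psi\le t\})$ is log-concave by Pr\'ekopa's theorem, and $\int(1-p)\,d\lambda=\rho(M)$. So $\{p\ge7/8\}$ is convex and has $\lambda$-measure at least $1-s$. Let $\hat\eta$ be the $u$-marginal of the restriction of $\lambda$ to this set. It is log-concave, satisfies $\hat\eta\le\eta$, and has mass at least $1-s$. After normalization its covariance is at most $2C$.

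Given $A$ with $\eta(A)\le\frac12$, let
\[
A_1=\{u\in A:q(u,A^c)<\tfrac14\},\qquad A_2=\{u\in A^c:q(u,A)<\tfrac14\},
\]
and let $A_3$ be the remainder. For $u\in A_1$ and $v\in A_2$,
\[
\tfrac12<\|q(u,\cdot)-q(v,\cdot)\|_{\TV}\le\tfrac12|M^{-1/2}(u-v)|\le\tfrac1{2\sqrt b}|C^{-1/2}(u-v)| .
\]
Apply the KLS theorem to $\hat\eta$ in the coordinates $(2C)^{-1/2}u$. Both $\hat\eta(A_1)$ and $\hat\eta(A_2)$ are at least $\eta(A)-s-\hat\eta(A_3)$, and $b\le1$. We obtain $\hat\eta(A_3)\ge c_1\sqrt b\,(\eta(A)-s)$ with a universal $c_1>0$.

If $u\in A_3$ and $p(u,t)\ge7/8$, a Metropolis step crosses between $A$ and $A^c$ with probability at least $\frac14-\frac18$. By reversibility and laziness, $\int_AK(u,A^c)\,d\eta\ge\hat\eta(A_3)/32$. The $s$-conductance bound with $\phi=c_1\sqrt b/32$ completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Laplace Noise}

Take $d=1$ and $\Phi(u)=\lambda|u|$. Then $a=0$ and $\beta=1+\bbE_\eta\Phi$. As $\lambda\to\infty$, we have $\beta\to2$ and $\lambda^2C\to2$. Both sides of \eqref{eq:rcr} are asymptotic to $\lambda^2/2$, so its constant cannot be improved.

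\subsection{Box Constraints}

Let $k\ge1$, $0<\alpha\le1/(4k)$ and $\sigma>0$. Write $u=(y,y',z)\in\bbR^k\times\bbR^k\times\bbR$, and condition the prior on the convex body
\[
\mathcal K=\{|y_j|\le\sigma(1+\alpha z),\ |y_j'|\le\sigma(1-\alpha z),\ 1\le j\le k\}.
\]
By symmetry, $\bar u=0$ and $C$ is diagonal. As $\sigma\to0$, the law of $(y/\sigma,y'/\sigma,z)$ converges in total variation on a fixed bounded set. In the limit, $z$ has density proportional to $(1-\alpha^2z^2)_+^k\,e^{-z^2/2}$. Given $z$, the other coordinates are independent and uniform.

For this limit, integration by parts gives
\[
\delta:=1-\bbE z^2=2k\alpha^2\,\bbE\frac{z^2}{1-\alpha^2z^2},
\qquad\text{so}\qquad
2k\alpha^2(1-\delta)\le\delta\le\frac{2k\alpha^2}{1-k\alpha^2}.
\]
Hence $2k\alpha^2\le\delta/(1-\delta)\le\frac{32}{13}k\alpha^2$. For small $\sigma$, the cLIS $\cS=\cS_{2k}$ is the $(y,y')$-space, and
\[
2k\le1+D\le4k,\qquad k\alpha^2\le R(\cS)\le\tfrac52k\alpha^2 .
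\]

Under $\eta_\cS$, the coordinate $z$ is replaced by an independent $\tilde z\sim N(0,1)$. On the event $\{z\ge0,\ \tilde z\le-1\}$, each $y_j$ satisfies its new constraint with limiting probability at most $1-\alpha$. For small $\sigma$ it follows that
\[
\|\eta-\eta_\cS\|_{\TV}\ge\eta_\cS(\mathcal K^c)\ge0.079\,(1-e^{-k\alpha})\ge\frac{k\alpha}{15}\ge\frac1{50}\sqrt{(1+D)R(\cS)} .
\]
So the upper bound in \eqref{eq:cert} is attained up to a universal factor. This holds for every order of magnitude of $D\gtrsim1$ and of $R(\cS)\lesssim1/D$.

The same example separates the covariance certificate from the gradient certificate. Fix $\sigma$ and take the differentiable potentials $\Phi_\lambda=\lambda\operatorname{dist}(\cdot,\mathcal K)^2$. As $\lambda\to\infty$ the covariance converges, so our bound stays of the correct order $k\alpha$. In contrast, every eigenvalue of $\bbE_\eta[\nabla\Phi_\lambda\nabla\Phi_\lambda^\top]$ tends to infinity. Otherwise there would be unit vectors $\theta_\lambda\to\theta$, along a subsequence, with $\partial_{\theta_\lambda}e^{-\Phi_\lambda/2}$ bounded in $L^2(\mu_0)$. Then $\partial_\theta\mathbf 1_{\mathcal K}$ would be locally square integrable, which is false. Thus the bound of \cite{zahm} becomes vacuous for every proper subspace. For mild likelihoods, such as quadratic ones, that bound can be the smaller of the two.

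\appendix
\section{Technical Results}

Call a probability measure $\nu=e^{-V}dx$ on $\bbR^n$ \emph{regular} if $V$ is smooth, $\nabla^2V\succeq\varepsilon I$ for some $\varepsilon>0$, and $\nabla V\in L^2(\nu)$. Throughout the appendix $\nu$ is regular, with covariance $\Sigma$, and $\bbE$ denotes expectation under $\nu$. Unless stated otherwise, $\nu$ is centered. Repeated coordinate indices are summed.

\subsection{The Moment Map}

The first lemma is known \cite{cek,fathi}. We include the argument in order to fix the regularity.

\begin{lemma}
There is a smooth $\varphi:\bbR^n\to\bbR$ with $0\prec\nabla^2\varphi\preceq\varepsilon^{-1}I$ such that $\nabla\varphi$ is a diffeomorphism of $\bbR^n$ that pushes $e^{-\varphi(y)}dy$ forward to $\nu$.
\end{lemma}

\begin{proof}
Let $\nu_r$ be $\nu$ conditioned on the ball of radius $r$ and then centered. By \cite{cek,klartag}, there is a smooth convex $\varphi_r$ on $\bbR^n$, with bounded Hessian, whose gradient pushes $e^{-\varphi_r}$ to $\nu_r$. Let $\Lambda$ be the supremum of the operator norm of $\nabla^2\varphi_r$. Caffarelli's contraction theorem \cite{caff} says that $\nabla\varphi_r$ is $\sqrt{\Lambda/\varepsilon}$-Lipschitz. Thus $\Lambda\le1/\varepsilon$.

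Translate so that $\varphi_r$ is minimal at $0$. By convexity,
\[
\ip{\nabla\varphi_r(y')}{y}_+\le\varphi_r(y)-\varphi_r(0)+\ip{\nabla\varphi_r(y')}{y'} .
\]
Integrate against $e^{-\varphi_r(y')}dy'$. For large $r$ and some $c>0$ independent of $r$, this gives the first inequality in
\[
c|y|-n\le\varphi_r(y)-\varphi_r(0)\le|y|^2/(2\varepsilon).
\]
Hence $\varphi_r(0)$ is bounded, and a subsequence converges in $C^1_{\rm loc}$ to some $\varphi$. Its gradient is $\varepsilon^{-1}$-Lipschitz and pushes $e^{-\varphi}$ to $\nu$. The gradient of a convex function that transports one positive $C^{k,\alpha}_{\rm loc}$ density on $\bbR^n$ to another is a $C^{k+1,\alpha}_{\rm loc}$ diffeomorphism \cite{cef}. Induction on $k$ shows that $\varphi$ is smooth.
\end{proof}

Define the bounded, positive definite matrix field $\tau(x)=\nabla^2\varphi(y)$, where $x=\nabla\varphi(y)$. Below, $\partial_l$ and $\nabla$ refer to $x$, so that $\partial/\partial y_k=\tau_{kl}\partial_l$. For a vector field $w$, write
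\[
(\nabla w)_{il}=\partial_lw_i,\qquad \nabla^*w=\ip{\nabla V}{w}-\operatorname{div}w .
\]
The operator $\nabla^*$ is the adjoint of $\nabla$ in $L^2(\nu)$. We apply it to matrix fields row by row. It satisfies
\begin{equation}\label{eq:comm}
\partial_l\nabla^*w=\nabla^*\partial_lw+(\nabla^2V\,w)_l .
\end{equation}
We need two properties of $\tau$:
\begin{equation}\label{eq:tau}
\tau_{kl}\partial_l\tau_{ij}\ \text{ is symmetric in }i,j,k,\qquad\text{and}\qquad\nabla^*\tau=x .
\end{equation}
The first holds because this tensor is the third derivative of $\varphi$. The second is the $y$-derivative of the equation $\log\det\nabla^2\varphi=V(\nabla\varphi)-\varphi$. Put
\[
Lg=\nabla^*(\tau\nabla g)=\ip{x}{\nabla g}-\tr(\tau\nabla^2g),\qquad\Gamma(g,h)=\ip{\tau\nabla g}{\nabla h},
\]
and $\Gamma(g)=\Gamma(g,g)$. Then $L(gh)=gLh+hLg-2\Gamma(g,h)$.

Let $\chi=\chi_1(\cdot/r)$ for $r\ge1$, where $\chi_1\in C_c^\infty$ takes values in $[0,1]$ and equals $1$ near $0$. Since $\tau$ is bounded, $\Gamma(\chi)\le c/r^2$ and $|L\chi|\le c$, with $c$ independent of $r$. Also $L\chi\to0$ pointwise as $r\to\infty$. Integrations by parts without compact support are justified by inserting $\chi$.

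\begin{lemma}\label{lem:tensor}
For $g\in C_c^\infty(\bbR^n)$, let $W=\tau\nabla^2g\,\tau$ and $w=\nabla^*W$. Then $w=\tau\nabla(L-1)g$, the matrix $(\nabla w)\tau$ is symmetric, and
\[
\bbE\tr\big((\nabla w)^2\big)\ge\bbE\tr\big(W\tau^{-1}W\,\nabla^2V\big).
\]
\end{lemma}

\begin{proof}
Write $U=\nabla^2g$, $U_{ijl}=\partial_lU_{ij}$ and $B=\tau U$, so that $W=B\tau$. By \eqref{eq:tau},
\[
w_i=B_{ia}x_a-\tau_{aj}\partial_jB_{ia}
=\tau_{ik}\big(U_{ka}x_a-\partial_k\tau_{ab}\,U_{ab}-\tau_{ab}U_{abk}\big)
=\tau_{ik}\partial_k(L-1)g .
\]
Thus $(\nabla w)\tau$ is the Hessian of $(L-1)g$ in the variable $y$, and is symmetric. Since $B\tau$ is also symmetric, $\nabla w-B$ has real eigenvalues. Its square has nonnegative trace, so
\begin{equation}\label{eq:square}
\tr((\nabla w)^2)\ge2\tr(\nabla w\,B)-\tr(B^2).
\end{equation}
For smooth matrix fields $T$ and $N$, with $N$ compactly supported, \eqref{eq:comm} gives
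\[
\bbE\big[\partial_l(\nabla^*T)_i\,N_{li}\big]=\bbE\tr(NT\nabla^2V)+\bbE\big[\partial_lT_{ij}\,\partial_jN_{li}\big].
\]
Apply this with $(T,N)=(W,B)$ and with $(T,N)=(\tau,B^2)$. In both cases $NT=W\tau^{-1}W$. The right side of \eqref{eq:square} therefore has expectation $\bbE\tr(W\tau^{-1}W\nabla^2V)+\bbE\Delta$, where
\[
\Delta=2\,\partial_lW_{ij}\,\partial_jB_{li}-\partial_l\tau_{ij}\,\partial_j(B^2)_{li}.
\]

It remains to show that $\Delta\ge0$ at each point. Both $\Delta$ and the symmetry in \eqref{eq:tau} are unchanged by a linear change of variables $x\mapsto Ax$, $\tau\mapsto A\tau A^\top$. We may thus assume that $\tau=I$ at the given point. Then $c_{ijl}=\partial_l\tau_{ij}$ is fully symmetric there. Put
\[
Z_{ijl}=U_{ia}c_{ajl},\qquad Z'_{ijl}=Z_{jil},\qquad \dot U=(U_{ijl}).
\]
The product rule gives
\begin{gather*}
\partial_lW_{ij}=(\dot U+Z+Z')_{ijl},\qquad\partial_jB_{li}=(\dot U+Z)_{ijl},\\
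c_{ijl}\,\partial_j(B^2)_{li}=\ip{Z}{\dot U+Z}+\ip{Z}{\dot U+Z'}.
\end{gather*}
Since $\ip{\dot U}{Z'}=\ip{\dot U}{Z}$ and $|Z'|=|Z|$,
\[
\Delta=2|\dot U|^2+4\ip{\dot U}{Z}+|Z|^2+\ip{Z}{Z'}=\tfrac12|2\dot U+Z+Z'|^2\ge0 .\qedhere
\]
\end{proof}

In the notation of this lemma, $\nabla^*w=L(L-1)g$. For every smooth $F$, two integrations by parts give
\begin{equation}\label{eq:twice}
\bbE[F\,\nabla^*w]=\bbE\tr(W\nabla^2F).
\end{equation}

\begin{lemma}\label{lem:dense}
If $h\in L^2(\nu)$ is orthogonal to $L(L-1)g$ for all $g\in C_c^\infty(\bbR^n)$, then $h$ is affine.
\end{lemma}

\begin{proof}
By elliptic regularity $h$ is smooth, and $k=(L-1)h$ satisfies $Lk=0$. Suppose that $Lv=\lambda v$ with $\lambda\ge0$, and let $\zeta\in C_c^\infty$. Testing the equation against $\zeta^2v$ gives
\begin{equation}\label{eq:cacc}
\bbE[\zeta^2\Gamma(v)]\le2\lambda\,\bbE[\zeta^2v^2]+4\,\bbE[v^2\Gamma(\zeta)].
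\end{equation}
In particular $\bbE[\chi^6\Gamma(k)]\le cr^{-2}\|\chi^2k\|_{L^2}^2$. Since $|L\chi^4|\le c\chi^2$, it follows that
\begin{align*}
\|\chi^2k\|_{L^2}^2&=\bbE\big[h\,(L-1)(\chi^4k)\big]\\
&=\bbE\big[h\big((L\chi^4-\chi^4)k-2\Gamma(\chi^4,k)\big)\big]\le c\,\|h\|_{L^2}\|\chi^2k\|_{L^2}.
\end{align*}
Letting $r\to\infty$ shows first that $k\in L^2(\nu)$, and then that $\Gamma(k)=0$. So $k$ is constant.

Now $v=h+k\in L^2(\nu)$ satisfies $Lv=v$, and $\bbE\Gamma(v)<\infty$ by \eqref{eq:cacc}. For $g=\chi v$, the function $(L-1)g=vL\chi-2\Gamma(\chi,v)$ tends to $0$ in $L^2(\nu)$, while $Lg$ stays bounded. By \eqref{eq:twice} with $F=g$,
\[
\bbE\|\tau^{1/2}\nabla^2g\,\tau^{1/2}\|^2=\bbE[Lg\cdot(L-1)g]\longrightarrow0 .
\]
Hence $\nabla^2v=0$.
\end{proof}

\subsection{The Non-Gaussian Part of the Score}

For $\theta\in\bbR^n$, define $s_\theta(x)=\ip{\theta}{\nabla V(x)-\Sigma^{-1}x}$.

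\begin{lemma}\label{lem:score}
Suppose that $\nabla^2V\succeq Q$ for a constant matrix $Q\succeq0$. There are $g_k\in C_c^\infty(\bbR^n)$ whose fields $w_k$, defined as in Lemma \ref{lem:tensor}, satisfy
\[
\nabla^*w_k\to s_\theta\ \text{ in }L^2(\nu),\qquad
\limsup_k\bbE\tr((\nabla w_k)^2)\le\ip{\theta}{(\Sigma^{-1}-Q)\theta}.
\]
\end{lemma}

\begin{proof}
Since $\bbE\nabla V=0$ and $\bbE[\nabla V\,x^\top]=I$, the function $s_\theta$ is orthogonal to affine functions. Lemma \ref{lem:dense} gives the approximating sequence.

Each $w=w_k$ has compact support, and $\bbE w=0$ because $w=\nabla^*W$. Integration by parts and \eqref{eq:comm} give
\begin{align*}
\bbE s_\theta^2&=\bbE\ip{\nabla^2V\theta}{\theta}-\ip{\Sigma^{-1}\theta}{\theta},\\
\bbE[s_\theta\nabla^*w]&=\bbE\ip{\nabla^2V\theta}{w},\\
\bbE(\nabla^*w)^2&=\bbE\tr((\nabla w)^2)+\bbE\ip{\nabla^2Vw}{w}.
\end{align*}
Therefore
\[
\bbE(s_\theta-\nabla^*w)^2=\bbE\tr((\nabla w)^2)+\bbE\ip{\nabla^2V(\theta-w)}{\theta-w}-\ip{\Sigma^{-1}\theta}{\theta}.
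\]
The middle term is at least $\bbE\ip{Q(\theta-w)}{\theta-w}\ge\ip{Q\theta}{\theta}$. The left side tends to $0$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $\nu$ be regular with mean $\bar z$, not necessarily $0$. Suppose that $\nabla^2V=Q+\sum_{i=1}^N\nabla^2V_i$, where $Q\succeq0$ is constant and each $V_i$ is smooth and convex, with $V_i,\nabla V_i\in L^2(\nu)$. Then, for all $\theta\in\bbR^n$ and $c_1,\dots,c_N\in\bbR$,
\begin{multline}\label{eq:split}
\Big(\sum_ic_i\,\bbE\big[\partial_\theta V_i-V_i\ip{\Sigma^{-1}\theta}{z-\bar z}\big]\Big)^2\\
\le\ip{\theta}{(\Sigma^{-1}-Q)\theta}\sum_ic_i^2\,\bbE\ip{\nabla V_i}{z-\bar z}.
\end{multline}
\end{lemma}

\begin{proof}
Use the variable $x=z-\bar z$. The $i$th expectation on the left equals $\bbE[V_is_\theta]$. By \eqref{eq:tau}, the $i$th expectation on the right equals $\bbE\tr(\tau\nabla^2V_i)$. Since $\nabla^2V_i\succeq0$, the Cauchy--Schwarz inequality gives, for each $i$,
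\[
\big(\tr(W\nabla^2V_i)\big)^2\le\tr(W\tau^{-1}W\nabla^2V_i)\,\tr(\tau\nabla^2V_i).
\]
Now use \eqref{eq:twice}, the Cauchy--Schwarz inequality in $(i,x)$, the bound $\sum_i\nabla^2V_i\preceq\nabla^2V$, and Lemma \ref{lem:tensor}. We obtain
\[
\Big(\sum_ic_i\,\bbE[V_i\nabla^*w]\Big)^2\le\bbE\tr((\nabla w)^2)\,\sum_ic_i^2\,\bbE\tr(\tau\nabla^2V_i).
\]
Take $w=w_k$ from Lemma \ref{lem:score} and let $k\to\infty$.
\end{proof}

For $Q=0$, the last lemma is the third-moment bound of Letwin \cite{letwin}.

\begin{lemma}\label{lem:third}
Suppose that $\nabla^2V\succeq Q\succeq0$, and let $T_\theta=\bbE[\ip{\theta}{x}xx^\top]$. Then
\[
\|\Sigma^{-1/2}T_\theta\Sigma^{-1/2}\|^2\le8\,\ip{\theta}{(\Sigma-\Sigma Q\Sigma)\theta}.
\]
\end{lemma}

\begin{proof}
By a linear change of variables we may assume that $\Sigma=I$. Then $\bbE\tau=I$ by \eqref{eq:tau}. We first show that, for every constant symmetric matrix $N$,
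\begin{equation}\label{eq:letwin}
\bbE\tr(N\tau N\tau)\le2\|N\|^2 .
\end{equation}
This is \cite[Theorem 2.5]{letwin}. We repeat its proof because our regularity class is different.

Replacing $N$ by $(N^2)^{1/2}$ does not decrease the left side, so let $N\succeq0$. Apply $\tau_{jl}\partial_l$ to $(\nabla^*\tau)_i=x_i$. By \eqref{eq:comm} and \eqref{eq:tau},
\[
L\tau=\tau-\tau\nabla^2V\tau-J,\qquad J_{ij}=\partial_l\tau_{ia}\,\partial_a\tau_{jl}.
\]
Put $F=\tr(N\tau N\tau)$ and $\Gamma_N=\sum_{i,j}\Gamma((N^{1/2}\tau N^{1/2})_{ij})$. Then
\[
LF\le2F-2\tr(N\tau NJ)-2\Gamma_N .
\]
At a given point, choose linear coordinates in which $\tau=I$ and $N=\operatorname{diag}(n_i)$. With $c_{ijl}$ as in Lemma \ref{lem:tensor},
\[
\tr(N\tau NJ)=\sum_{i,j,l}n_i^2c_{ijl}^2\ge\sum_{i,j,l}n_in_jc_{ijl}^2=\Gamma_N .
\]
Hence $LF\le2F-4\Gamma_N$. As $F$ is bounded, $\bbE[\chi LF]=\bbE[FL\chi]\to0$, and so $\bbE\Gamma_N\le\frac12\bbE F$. The Brascamp--Lieb inequality for $e^{-\varphi}$ reads $\operatorname{Var}g\le\bbE\Gamma(g)$. Applied to the entries of $N^{1/2}\tau N^{1/2}$, it gives $\bbE F-\|N\|^2\le\bbE\Gamma_N$. This proves \eqref{eq:letwin}.

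Now let $q(x)=\ip{Nx}{x}$ with $N$ symmetric. Then $\bbE[s_\theta q]=-\tr(NT_\theta)$. For $w$ as in Lemma \ref{lem:tensor}, the relation $\nabla^*\tau=x$ gives
\[
\bbE[q\,\nabla^*w]=2\,\bbE\ip{Nw}{x}=2\,\bbE\tr\big(N(\nabla w)\tau\big).
\]
Since $(\nabla w)\tau$ is symmetric, the Cauchy--Schwarz inequality bounds the square of this quantity by $4\,\bbE\tr(N\tau N\tau)\,\bbE\tr((\nabla w)^2)$. Lemma \ref{lem:score} and \eqref{eq:letwin} yield
\[
\big(\tr(NT_\theta)\big)^2\le8\|N\|^2\ip{\theta}{(I-Q)\theta}.
\]
Take $N=T_\theta$.
\end{proof}

\end{document}
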